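\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}

\title{The Hessian of a deep net can be inverted\\ faster than by elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give faster algorithms for the system $(H+\epsilon I)v=g$, where $H$ is the
Hessian of a net with $L$ layers of at most $m$ parameters and activations
each. Rahimi solves it by block elimination in $O(Lm^3)$ operations and
$O(Lm^2)$ storage, and fast matrix multiplication lowers the time to
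$O(Lm^\omega)$. If a layer costs $t$ operations to evaluate, we solve it to any
accuracy in $O(Lmt)$ operations and $O(Lm)$ storage. This is the cost of $O(m)$
gradients, whatever the depth, the condition number and the accuracy. For deep
nets it is optimal among methods that use derivative-vector products. The same
bounds hold with no error for generic fully connected nets of constant width
whose activation function has a nonzero derivative. For arbitrary layers we
also give an exact algorithm, which beats $Lm^\omega$ by a power of $m$
whenever $t\le m^{\omega-1-\Omega(1)}$. All counts are in exact arithmetic.
\end{abstract}

\section{Introduction}

A Newton step for a deep net requires a solve with the Hessian $H$ of its loss,
usually with a damping term $\epsilon I$. Suppose the net has $L$ layers, each
with at most $p$ parameters and $a$ activations, and write $m=\max(a,p)$.
Suppose also that a layer takes at most $t$ operations to evaluate, so that a
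gradient takes $O(Lt)$. Pearlmutter \cite{pearlmutter} computes a
Hessian-vector product at the same cost. Conjugate gradients then solves the
system with $O(Lp)$ such products, which takes time quadratic in the depth.

Rahimi \cite{rahimi} makes the time linear in the depth. He lifts the system to
a block tridiagonal one and eliminates, using $O(Lm^3)$ operations and
$O(Lm^2)$ storage, provided the pivot blocks are invertible. The same counts
are known in optimal control as the stagewise Newton method
\cite{pantoja,dunn}, which has also been applied to neural nets
\cite{mizutani}. Christianson \cite{christianson} obtains the required
derivatives in $O(Lmt)$ operations and reduces the storage by checkpointing,
but the $Lm^3$ term remains. The best bound we know for the elimination is
$O(Lm^\omega)$, where $\omega$ is an exponent of matrix multiplication. It
needs no assumption on the pivots \cite{solomonik}, and every $\omega>9/4$ is
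now available \cite{openai}. Elimination has been avoided for layered equations
with invertible layers \cite{naumann} and for Gauss--Newton steps in reversible
nets \cite{buffelli}, but those methods invert Jacobians and not the Hessian.

Elimination pays for dense $m\times m$ matrices even when the layers are cheap,
and layers usually are cheap. A sparse layer has $t=O(m)$. A fully connected
layer of width $w$, applied to a batch of $w$ samples, has $m\approx w^2$ and
$t=O(m^{3/2})$. We show how to keep this advantage while staying linear in the
depth. Table \ref{tab:results} lists the results. Claim \ref{cl:any} removes
the $Lm^\omega$ term altogether, for any prescribed accuracy, and Claim
\ref{cl:lower} shows that the remaining term is necessary. Claims \ref{cl:mlp}
and \ref{cl:exact} return the exact solution. For the fully connected example,
with classical matrix multiplication, the exact solve drops from $Lw^6$
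operations to $Lw^5$, and from $Lw^4$ storage to $Lw^2$. For arbitrary layers
with $t=O(m)$, it drops from $Lm^3$ to $\Ot(Lm^{8/3})$ with classical
multiplication, and from $Lm^{2.25+o(1)}$ to $O(Lm^{2.19})$ with fast
multiplication.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\hline
Method & Layers & Solution & Operations & Storage\\
\hline
Conjugate gradients \cite{pearlmutter} & any & exact & $L^2pt$ & $Lm$\\
Elimination \cite{rahimi} & invertible pivots & exact & $Lmt+Lm^3$ & $Lm^2$\\
Fast elimination \cite{solomonik} & any & exact & $Lmt+Lm^\omega$ & $Lm^2$\\
\hline
Claim \ref{cl:mlp} & fully connected & exact & $Lat$ & $Lm$\\
Claim \ref{cl:any} & any & any accuracy & $Lmt$ & $Lm$\\
Claim \ref{cl:exact} & any & exact &
 $Lmt+L(m^\omega)^{1-\gamma}(mt)^\gamma$ & $Lm+m^2$\\
\hline
\end{tabular}
\caption{Orders of growth, including the cost of the derivatives. The last row
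has $\gamma=(\omega-2)/(2\omega-3)$ and omits powers of $\log m$. Claim
\ref{cl:mlp} has a nondegeneracy hypothesis.}
\label{tab:results}
\end{table}

Like the bounds they improve, ours count arithmetic operations on real numbers.
We make no claim about rounding errors or bit complexity. For the bit
complexity of general sparse systems, see \cite{peng,kelner}.

\section{Overview}

The lifted system is a recurrence with half of its boundary conditions at the
input of the net and half at the output. We proceed as follows.
\begin{enumerate}
\item Suppose the recurrence can be run in both directions. Then a guess for
 the missing values at the input determines everything else, and the conditions
 at the output form a small linear system for the guess. This is the classical
 shooting, or marching, method \cite{bryson,bank}.
\item Solve the small system by conjugate gradients, without forming it. A
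 forward pass applies its matrix and a backward pass applies the transpose.
\item Show that fully connected layers can be run in both directions at the
 cost of a few matrix products.
\item Make any other net run in both directions by adding arbitrarily weak skip
 connections to its linearization.
\item When no perturbation is allowed, cut the net into runs of many layers.
 Eliminate each run by a block Krylov method, so that dense elimination is
 needed only once per run.
\end{enumerate}
Algorithm \ref{alg:main} combines steps 1, 2 and 4.

\begin{algorithm}
\caption{Solve $(H+\epsilon I)v=g$ to any accuracy.}
\label{alg:main}
\begin{algorithmic}[1]
\Require A vector $g$, a damping $\epsilon$, and a tolerance
 $0<\delta<\sigma_{\min}(H+\epsilon I)$.
\Ensure $v=(H+\epsilon I+E)^{-1}g$, where $\|E\|\le\delta$.
\State Split each layer in two (Observation \ref{ob:split}).
\State Add the skip connections (\ref{eq:skip}), with the weight $\eta$ of
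 Equation (\ref{eq:eta}).
\State Run a forward pass from $u_0=0$ to obtain $c$ in Equation
 (\ref{eq:shoot}).
\State Solve $T^\top Tu_0=-T^\top c$ by conjugate gradients, using two passes
 per iteration.
\State Run a forward pass from $u_0$ and return $v$.
\end{algorithmic}
\end{algorithm}

\section{Notation}

The net computes $z_\ell=f_\ell(z_{\ell-1};x_\ell)$ for $\ell=1,\dots,L$, where
$x_\ell\in\R^{p_\ell}$ and $0\le p_\ell\le p$. We pad the activations so that
$z_\ell\in\R^a$ and the loss is the first coordinate of $z_L$. Each $f_\ell$ is
twice continuously differentiable near the point of interest. Put
$A_\ell=\nabla_zf_\ell$ and $B_\ell=\nabla_xf_\ell$. Backpropagation computes
the row vectors $b_L=(1,0,\dots,0)$ and $b_{\ell-1}=b_\ell A_\ell$. Holding
$b_\ell$ fixed, define $Q_\ell$, $S_\ell$ and $R_\ell$ by
\[
 \nabla^2_{(z,x)}(b_\ell f_\ell)=
 \begin{bmatrix}Q_\ell&S_\ell^\top\\ S_\ell&R_\ell-\epsilon I\end{bmatrix}.
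\]
Thus $R_\ell$ includes the damping. We assume throughout that $H+\epsilon I$ is
nonsingular. It may be indefinite, and $\epsilon$ may be zero unless we say
otherwise. Norms are Euclidean or spectral.

A \emph{layer product} multiplies a vector by one of
$A_\ell,B_\ell,Q_\ell,S_\ell,R_\ell$ or by its transpose. We take $t\ge m$ and
assume only that a layer product costs $O(t)$ operations. Automatic
differentiation provides this when $f_\ell$ costs $t$ \cite{pearlmutter}. As in
\cite{rahimi}, we do not count the workspace of the routine that supplies the
derivatives.

An operation is an addition, subtraction, multiplication, division or
comparison of reals. We fix $\omega\in(2,3]$ such that a recursive bilinear
algorithm multiplies $d\times d$ matrices in $O(d^\omega)$ operations and
$O(d^2)$ storage. Positive definite matrices can be inverted within the same
bounds. The symbol $\Ot$ hides powers of $\log m$, and never a function of $L$.
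We will often use the fact that conjugate gradients solves a positive definite
system of order $d$ exactly, with at most $d$ matrix-vector products, $O(d^2)$
further operations and $O(d)$ storage \cite{hestenes}.

\section{The Hessian as a boundary value problem}

We will modify the linearization of the net, so it helps to give it a name. A
\emph{chain} with state size $d$ is a list of matrices
$(A_\ell,B_\ell,Q_\ell,S_\ell,R_\ell)_{\ell=1}^L$ of the shapes above, with $d$
in place of $a$, and with $Q_\ell$ and $R_\ell$ symmetric. Its equations are,
for $\ell=1,\dots,L$,
\begin{align}
 g_\ell&=R_\ell v_\ell+S_\ell y_{\ell-1}+B_\ell^\top u_\ell,\label{eq:a}\\
 y_\ell&=B_\ell v_\ell+A_\ell y_{\ell-1},\label{eq:b}\\
 u_{\ell-1}&=S_\ell^\top v_\ell+Q_\ell y_{\ell-1}+A_\ell^\top u_\ell.\label{eq:c}
\end{align}
The \emph{matrix of the chain} is the symmetric matrix $\Hc$ with
\begin{equation}\label{eq:form}
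 v^\top\Hc v=\sum_{\ell=1}^L\left(y_{\ell-1}^\top Q_\ell y_{\ell-1}
 +2v_\ell^\top S_\ell y_{\ell-1}+v_\ell^\top R_\ell v_\ell\right),
\end{equation}
where $y$ is given by (\ref{eq:b}) and $y_0=0$. Note that $\Hc$ does not depend
on $A_L$.

\begin{claim}\label{cl:lift}
(i) The matrix of the chain of a net is $H+\epsilon I$.

(ii) In any chain, let $y$ and $u$ be determined from $v$ by (\ref{eq:b}),
(\ref{eq:c}), $y_0=0$ and $u_L=0$. Then (\ref{eq:a}) holds for all $\ell$ if
and only if $\Hc v=g$.

(iii) Any two solutions $(v,y,u)$ and $(v',y',u')$ of
(\ref{eq:a})--(\ref{eq:c}) with $g=0$, whatever their boundary values, satisfy
$u_L^\top y'_L-u_0^\top y'_0=u_L'^\top y_L-u_0'^\top y_0$.
\end{claim}

Parts (i) and (ii) are the lifting of \cite{dunn,rahimi}, and part (iii) is a
discrete Green's identity. Appendix \ref{sec:lift} proves all three. Applying
$\Hc$ by part (ii) takes $O(Lt)$ operations.

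\section{Applying the inverse when the layers are reversible}

Call a chain \emph{reversible} if all the matrices
\[
 J_\ell=\begin{bmatrix}R_\ell&S_\ell\\ B_\ell&A_\ell\end{bmatrix}
\]
are nonsingular, and systems with $J_\ell$ and $J_\ell^\top$ can be solved in
$O(t)$ operations.

\begin{claim}\label{cl:shoot}
For a reversible chain with state size $d=O(m)$ and nonsingular matrix $\Hc$,
the vector $\Hc^{-1}g$ can be computed exactly in $O(Ldt)$ operations. Besides
$g$, the output and the solvers for the $J_\ell$, this takes $O(m)$ storage.
\end{claim}

\begin{proof}
Equations (\ref{eq:a}) and (\ref{eq:c}) say that
\[
 J_\ell^\top\begin{bmatrix}v_\ell\\ u_\ell\end{bmatrix}
 =\begin{bmatrix}g_\ell-S_\ell y_{\ell-1}\\
 u_{\ell-1}-Q_\ell y_{\ell-1}\end{bmatrix}.
\]
Together with (\ref{eq:b}), this determines $(v_\ell,y_\ell,u_\ell)$ from
$(y_{\ell-1},u_{\ell-1})$. A \emph{forward pass} starts from $y_0=0$ and a
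given $u_0$, and ends with
\begin{equation}\label{eq:shoot}
 u_L=Tu_0+c.
\end{equation}
Here $T$ is a $d\times d$ matrix independent of $g$, and $c$ is linear in $g$.
By Claim \ref{cl:lift}(ii), the pass produces $v=\Hc^{-1}g$ when $Tu_0=-c$.

The matrix $T$ is nonsingular. Indeed, if $Tu_0=0$, the pass with $g=0$
produces a $v$ with $\Hc v=0$. So $v=0$, then $y=0$ by (\ref{eq:b}), and then
$u_0=0$ by (\ref{eq:c}) and $u_L=0$.

A forward pass with $g=0$ applies $T$. To apply $T^\top$ to a vector $w$, start
from $y'_L=w$ and $u'_L=0$, and for $\ell=L,\dots,1$ solve
\[
 J_\ell\begin{bmatrix}v'_\ell\\ y'_{\ell-1}\end{bmatrix}
 =\begin{bmatrix}-B_\ell^\top u'_\ell\\ y'_\ell\end{bmatrix}
\]
and compute $u'_{\ell-1}$ from (\ref{eq:c}). This \emph{backward pass} solves
(\ref{eq:a})--(\ref{eq:c}) with $g=0$. Comparing it with a forward pass with
$g=0$, Claim \ref{cl:lift}(iii) gives $(Tu_0)^\top w=u_0^\top y'_0$ for every
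$u_0$. Hence $y'_0=T^\top w$.

Now solve $T^\top Tu_0=-T^\top c$ by conjugate gradients. Including the passes
that compute $c$, $T^\top c$ and $v$, there are at most $2d+3$ passes. Each
costs $O(Lt)$ and keeps only its current vectors.
\end{proof}

When $R_\ell$ is a nonzero multiple of $I$, solves with $J_\ell$ and
$J_\ell^\top$ reduce to $O(1)$ layer products and one solve with
\begin{equation}\label{eq:Atilde}
 \tilde A_\ell=A_\ell-B_\ell R_\ell^{-1}S_\ell
\end{equation}
or its transpose. For a layer without parameters, $\tilde A_\ell=A_\ell$. The
second term in (\ref{eq:Atilde}) couples the samples in a batch, so an
invertible layer does not automatically give a fast solve. For a fully
connected layer, the coupled system is a matrix equation of Sylvester type.
Appendix \ref{sec:mlp} solves it and obtains the following.

\begin{claim}\label{cl:mlp}
Consider the net $Z_\ell=\sigma(W_\ell Z_{\ell-1}+c_\ell\mathbf 1^\top)$ of
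width $w$ on a batch of $n$ samples, with parameters $W_\ell\in\R^{w\times w}$
and $c_\ell\in\R^w$. Let the loss be a function of $Z_L$ that costs $O(nw^2)$
operations. Suppose that every $W_\ell$ is invertible and that $\sigma'\neq0$
at all pre-activations. Then for all but finitely many $\epsilon$, the vector
$(H+\epsilon I)^{-1}g$ can be computed exactly and deterministically in
$O(Ln^2w^3)$ operations and $O(Lw(w+n))$ storage. If $n=w$ and the loss costs
$O(w^\omega)$, the time is $O(Lw^{2+\omega})$.
\end{claim}

The condition on $\sigma'$ always holds for tanh, the logistic function and
softplus. Here $a=nw$ and $t=O(nw^2)$, so the time is $O(Lat)$, and the storage
is that of backpropagation. For $n=w$, elimination takes $O(Lw^{2\omega})$
operations.

\section{Applying the inverse to any accuracy}

A general chain is far from reversible, since both $R_\ell$ and $A_\ell$ may be
singular. The first difficulty can be removed without changing $\Hc$.

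\begin{observation}\label{ob:split}
The chain of a net can be replaced by one with $2L$ layers, state size $a+p$
and the same matrix, in which every layer either has no parameters or has
$R=I$. Its layer products cost $O(t)$.
\end{observation}

\begin{proof}
The new state is a pair $(y,\xi)\in\R^a\times\R^p$, and we pad with zeros when
$p_\ell<p$. Replace layer $\ell$ by two layers. The first has parameter
$v_\ell$, maps $(y,\xi)$ to $(y,v_\ell)$, and has $R=I$, $Q=0$ and $S=0$. The
second has no parameters, maps $(y,\xi)$ to $(A_\ell y+B_\ell\xi,0)$, and has
\[
 Q=\begin{bmatrix}Q_\ell&S_\ell^\top\\ S_\ell&R_\ell-I\end{bmatrix}.
\]
Their two terms in (\ref{eq:form}) add up to the term of layer $\ell$.
\end{proof}

For the second difficulty, replace (\ref{eq:b}) by
\begin{equation}\label{eq:skip}
 y_\ell=B_\ell v_\ell+A_\ell y_{\ell-1}+\eta\,y_{\ell-2},\qquad y_{-1}=y_0=0,
\end{equation}
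and let $\Hc_\eta$ be the matrix that (\ref{eq:form}) then defines. Two-step
recurrences are a known way to make a net invertible \cite{gomez,sander}. We
use one only inside the solver, with a weight close to zero, in the manner of
the any-precision algorithms of Bini et al.\ \cite{bini}.

\begin{observation}\label{ob:skip}
Suppose each $R_\ell$ is a nonzero multiple of $I$ or is empty, and let
$\eta\ne0$. Then $\Hc_\eta$ is the matrix of a reversible chain with twice the
state size.
\end{observation}

\begin{proof}
Use the state $(y_\ell,y_{\ell-1})$. The new chain has the same $R_\ell$, and
its other matrices are
\[
 \begin{bmatrix}A_\ell&\eta I\\ I&0\end{bmatrix},\qquad
 \begin{bmatrix}B_\ell\\0\end{bmatrix},\qquad
 \begin{bmatrix}Q_\ell&0\\0&0\end{bmatrix},\qquad
 \begin{bmatrix}S_\ell&0\end{bmatrix}.
\]
Its matrix (\ref{eq:Atilde}) and the inverse of that matrix are
\[
 \begin{bmatrix}\tilde A_\ell&\eta I\\ I&0\end{bmatrix}
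 \qquad\text{and}\qquad
 \begin{bmatrix}0&I\\ \eta^{-1}I&-\eta^{-1}\tilde A_\ell\end{bmatrix}.
\]
Applying the inverse or its transpose takes $O(1)$ layer products.
\end{proof}

\begin{example}
Consider a net of coupling layers $(z,z')\mapsto(z'+F_\ell(z;x_\ell),\,z)$,
with $F_\ell$ affine in $x_\ell$, followed by a loss without parameters. For
$\epsilon\neq0$ the coupling layers already have the form above, with $\eta=1$
and $R_\ell=\epsilon I$. We may set $A_L=I$ for the loss. So Claim
\ref{cl:shoot} gives the exact solution in $O(Lat)$ operations.
\end{example}

\begin{claim}\label{cl:any}
For any net and any $0<\delta<\sigma_{\min}(H+\epsilon I)$, Algorithm
\ref{alg:main} returns the solution of $(H+\epsilon I+E)v=g$, where $E$ is
symmetric, independent of $g$, and $\|E\|\le\delta$. It is deterministic and
uses $O(Lmt)$ operations and $O(Lm)$ storage, with constants independent of
$\delta$ and of the net. If $\epsilon\ne0$ and every layer is affine in its
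parameters, $O(Lat)$ operations suffice.
\end{claim}

\begin{proof}
Apply Observation \ref{ob:split}. In the affine case skip this step, since
$R_\ell=\epsilon I$ already. We now have a chain with $L'\le2L$ layers and
state size $d$, where $d=a+p$ in general and $d=a$ in the affine case.

Let $\beta$ be one plus the largest squared Frobenius norm among its matrices
$A_\ell,B_\ell^\top,Q_\ell,S_\ell$. Each of them has $d$ columns, so computing
$\beta$ costs $O(Ldt)$. Write $A,B,Q,S,R$ for the block diagonal matrices that
collect the layers. The first four have norm at most $\beta$. Let $P$ be the
block down-shift. By (\ref{eq:form}) and (\ref{eq:skip}),
\[
 \Hc_\eta=Y_\eta^\top QY_\eta+SY_\eta+Y_\eta^\top S^\top+R,\qquad
 Y_\eta=PM_\eta^{-1}B,\qquad M_\eta=I-AP-\eta P^2 .
\]
For $0\le\eta\le1$, the matrix $AP+\eta P^2$ has norm at most $\beta+1$, and
its $L'$th power vanishes. With $\mu=(\beta+1)^{L'}$, the geometric series
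gives $\|M_\eta^{-1}\|\le\mu/\beta$. Hence $\|Y_\eta\|\le\mu$ and
\[
 \|Y_\eta-Y_0\|=\eta\,\|PM_\eta^{-1}P^2M_0^{-1}B\|\le\eta\mu^2/\beta .
\]
Therefore
$\|\Hc_\eta-\Hc_0\|\le(2\beta\mu+2\beta)\,\eta\mu^2/\beta\le4\eta\mu^3$.
Choose
\begin{equation}\label{eq:eta}
 \eta=\frac{\min(1,\delta)}{4\mu^3}.
\end{equation}
Since $\Hc_0=H+\epsilon I$, the matrix $E=\Hc_\eta-\Hc_0$ has the stated
properties, and $\Hc_\eta$ is nonsingular. Observation \ref{ob:skip} and Claim
\ref{cl:shoot} compute $\Hc_\eta^{-1}g$ in $O(Ldt)$ operations.
\end{proof}

The relative error of $v$ is at most
$\delta/(\sigma_{\min}(H+\epsilon I)-\delta)$. The tolerance enters only through
the value of $\eta$, and the number of passes is at most $4(a+p)+3$ for every
$\delta$. The price is in the size of the numbers, because a pass divides by
$\eta$ at every layer.

\section{Applying the inverse exactly}

We now allow neither a perturbation nor a hypothesis on the layers.

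\begin{claim}\label{cl:exact}
Let $\gamma=(\omega-2)/(2\omega-3)$. For any net, a randomized algorithm that
is always correct computes $(H+\epsilon I)^{-1}g$ exactly in an expected
\[
 \Ot\left(Lmt+L\,(m^\omega)^{1-\gamma}(mt)^\gamma\right)
\]
operations, with $O(Lm)+\Ot(m^2)$ storage.
\end{claim}

The proof uses two tools, which Appendix \ref{sec:tools} derives. The first is
the black-box inversion method of Eberly et al.\ \cite{eberly}, applied to a
few columns at a time.

\begin{observation}\label{ob:krylov}
Let $C$ be positive definite of order $N=m^{O(1)}$, let a product with $C$ cost
$\phi\ge N$, and let $s$ divide $N$. For $F\in\R^{N\times s}$, the matrix
$C^{-1}F$ can be computed exactly in an expected $\Ot(N\phi+Ns^{\omega-1})$
operations and $\Ot(Ns)$ storage.
\end{observation}

The second combines Hirschberg's bisection \cite{hirschberg} with checkpointing
\cite{christianson}.

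\begin{observation}\label{ob:bisect}
Consider a positive definite block tridiagonal system with $h$ diagonal blocks
of order $d$. Suppose any one block can be produced on request in $c$
operations. Then the system can be solved in $O(h(c+d^\omega)\log 2d)$
operations, with $O(hd+d^2)$ storage besides what is needed to produce a block.
\end{observation}

\begin{proof}[Proof of Claim \ref{cl:exact}]
Take the unknowns $(v_\ell,y_\ell,u_\ell)$ for $\ell=1,\dots,L$, with $y_0=0$.
Let block row $\ell$ consist of (\ref{eq:a}) and (\ref{eq:b}) for layer $\ell$
and (\ref{eq:c}) for layer $\ell+1$. In the last block row, use $u_L=0$ in
place of (\ref{eq:c}). This is the block tridiagonal system of \cite{rahimi}.
Its matrix $\K$ is square, and it is nonsingular by Claim \ref{cl:lift}.

We solve the normal equations. The matrix $\K^\top\K$ is positive definite and
block pentadiagonal. Group the layers in pairs, and pad each diagonal block
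with an identity matrix. This gives a positive definite block tridiagonal
matrix $\G$ with $h=\lceil L/2\rceil$ diagonal blocks of order $d$, where $d$
is the power of two with $6m\le d<12m$. A product with any block of $\G$ costs
$O(t)$. After enlarging $t$ by a constant factor we may assume $t\ge d$.

Put $\theta=d^{\omega-1}/t$. If $\theta\le1$, apply Observation \ref{ob:bisect}
to $\G$ with $c=O(dt)$, which costs $\Ot(hdt)$. Otherwise let $r$ be the least
power of two that is at least $\theta^{1/(2\omega-3)}$, and set
\[
 k=\lceil r^{\omega-2}\rceil,\qquad s=d/r.
\]
Since $1<\theta\le d^{\omega-2}$, we have $2\le k\le r\le d$. We show that the
cost is
\begin{equation}\label{eq:three}
 \Ot\left(h\left(kr\,dt+\frac{d^\omega}{r^{\omega-2}}+\frac{d^\omega}{k}
 \right)\right).
\end{equation}
If $h<k$, conjugate gradients on $\G$ costs $O(h^2dt)$, which is within this
bound. So assume $h\ge k$.

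Call the blocks numbered $k,2k,\dots$ \emph{separators}. The remaining blocks
form at most $2h/k$ \emph{runs} of consecutive blocks, and different runs are
not coupled. The principal submatrix $C$ of a run is positive definite. Its
order $N\le kd$ is a multiple of $d$, and a product with it costs $O(kt)$.
Eliminating all the runs leaves a Schur complement $\G'$ on the separators. It
is positive definite and block tridiagonal, with $\lfloor h/k\rfloor$ diagonal
blocks.

A block of $\G'$ is the corresponding block of $\G$ minus at most two terms
$F_1^\top C^{-1}F_2$. Here $F_1$ and $F_2$ are $N\times d$ matrices that couple
a run to an adjacent separator, so each is zero outside a single block of $\G$.
We compute such a term in $r$ batches of $s$ columns. In each batch we form $s$
columns of $F_2$, apply Observation \ref{ob:krylov}, and multiply by
$F_1^\top$. The expected cost of a block of $\G'$ is therefore
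\[
 c=\Ot\left(r\,(kd\cdot kt+kd\,s^{\omega-1})\right)
  =\Ot\left(k^2r\,dt+k\,d^\omega/r^{\omega-2}\right).
\]
The storage is $O(d^2)+\Ot(kds)$, which is $\Ot(d^2)$ because $k\le r$.

Solve the system for $\G'$ by Observation \ref{ob:bisect}. This costs
$\Ot((h/k)(c+d^\omega))$, which is (\ref{eq:three}). Forming its right-hand
side, and recovering the unknowns of the runs afterwards, takes two solves with
each $C$. Conjugate gradients does these in $O(k^2dt)$ operations per run, which
is also within (\ref{eq:three}).

Finally, $r=\Theta(\theta^{1/(2\omega-3)})$ and $k=\Theta(\theta^\gamma)$. As
$dt=d^\omega/\theta$, each of the three terms in (\ref{eq:three}) is
$O(d^\omega\theta^{-\gamma})=O((d^\omega)^{1-\gamma}(dt)^\gamma)$.
\end{proof}

When $t\le m^{\omega-1}$, the gain over fast elimination is
$(m^{\omega-1}/t)^\gamma$, up to logarithms. For $t=O(m)$, the time is
$\Ot(Lm^{8/3})$ at $\omega=3$ and $O(Lm^{2.21})$ for $\omega$ near $9/4$. If the
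matrices of the chain are supplied in dense form, Observation \ref{ob:bisect}
applied to $\G$ takes $\Ot(Lm^\omega)$ operations and $O(Lm+m^2)$ storage. The
proof used only that $\K$ is nonsingular and block tridiagonal with cheap
blocks, so it also applies to sparse banded matrices in general.

Rectangular multiplication lowers the exponent further, as it does for sparse
inversion \cite{casacuberta}. In the proof of Observation \ref{ob:krylov},
apply the Hankel inverse to all $d$ columns at once. The middle term of
(\ref{eq:three}) becomes $r$ times the cost of multiplying an $s\times s$
matrix by an $s\times d$ matrix. For $d=s^\kappa$ with $\kappa\ge1$, that cost
is at most $s^{1+\kappa+1/(4\kappa)+o(1)}$ \cite[Corollary 1.2]{uznanski}. With
$r=d^\rho$, the middle term is thus $d^{\rho+(3-\rho)^2/4+o(1)}$. For $t=O(m)$,
take $\rho=0.129$, $k=\lceil d^{0.0603}\rceil$ and $\omega$ near $9/4$. All
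three terms are then $O(d^{2.1898})$. The time is $O(Lm^{2.19})$, and the
storage is $O(Lm)+\Ot(kd^2)=O(Lm+m^{2.07})$.

\section{How many products are needed}

Taking the better of Claim \ref{cl:any} and conjugate gradients on the normal
equations of $H+\epsilon I$, any accuracy can be reached in
$O(L\min(m,Lp)\,t)$ operations. Appendix \ref{sec:lower} proves a matching
bound.

\begin{claim}\label{cl:lower}
Fix $L,a,p$ with $\min(m,Lp)\ge12$. There is a $\delta>0$ with the following
property. Suppose a randomized algorithm sees the net only through layer
products, and for every $g$ and every net of these sizes with $\|H\|\le1/2$, it
finds $(H+I)^{-1}g$ to relative error $\delta$ with probability at least $2/3$.
Then it makes more than $L\min(m,Lp)/300$ layer products in the worst case.
\end{claim}

So if each layer product is charged $t$ operations, the cost of solving to
arbitrary accuracy is $\Theta(L\min(m,Lp)\,t)$. Algorithm \ref{alg:main}
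attains it whenever $Lp\ge a$.

\section{Conclusion}

A solve with the Hessian can be linear in the depth without dense elimination
at every layer. To any prescribed accuracy it costs $O(m)$ passes through the
net and the storage of backpropagation. For coupling layers, and for
nondegenerate fully connected layers, the same method is exact. For arbitrary
cheap layers, an exact solve is still polynomially faster than elimination.

Two questions remain open. We do not know whether an exact solve for arbitrary
layers is possible in $\Ot(Lmt)$ operations. We also do not know whether these
counts can be reached in floating point. Shooting amplifies rounding errors,
and the weight (\ref{eq:eta}) is exponentially small in the depth, so Algorithm
\ref{alg:main} as written is not suited to fixed precision.

\appendix

\section{The Hessian as a boundary value problem}\label{sec:lift}

This section proves Claim \ref{cl:lift}. Move the parameters along $x+\tau v$
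and differentiate at $\tau=0$. The first derivatives $y_\ell=\dot z_\ell$
satisfy (\ref{eq:b}) and $y_0=0$. Differentiate again, multiply by $b_\ell$,
and use $b_\ell A_\ell=b_{\ell-1}$:
\[
 b_\ell\ddot z_\ell-b_{\ell-1}\ddot z_{\ell-1}
 =y_{\ell-1}^\top Q_\ell y_{\ell-1}+2v_\ell^\top S_\ell y_{\ell-1}
 +v_\ell^\top(R_\ell-\epsilon I)v_\ell .
\]
The left sides sum to $b_L\ddot z_L=v^\top Hv$. This proves (i).

Now let $(v,y,u)$ satisfy (\ref{eq:c}), let $(v',y')$ satisfy (\ref{eq:b}), and
write $\rho_\ell$ for the right side of (\ref{eq:a}). Substituting for
$y'_\ell$ and $u_{\ell-1}$ gives
\[
 u_\ell^\top y'_\ell-u_{\ell-1}^\top y'_{\ell-1}
 =v_\ell'^\top B_\ell^\top u_\ell
 -y_{\ell-1}'^\top(Q_\ell y_{\ell-1}+S_\ell^\top v_\ell).
\]
Summing over $\ell$, we get
\begin{equation}\label{eq:green}
 u_L^\top y'_L-u_0^\top y'_0=v'^\top\rho-\sum_{\ell=1}^L
 \begin{bmatrix}y'_{\ell-1}\\ v'_\ell\end{bmatrix}^\top
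 \begin{bmatrix}Q_\ell&S_\ell^\top\\ S_\ell&R_\ell\end{bmatrix}
 \begin{bmatrix}y_{\ell-1}\\ v_\ell\end{bmatrix}.
\end{equation}
In the setting of (ii), take any $v'$ and $y'_0=0$. The left side vanishes, and
the sum is $v'^\top\Hc v$ by polarizing (\ref{eq:form}). Hence $\rho=\Hc v$,
which proves (ii). In the setting of (iii) we have $\rho=0$, and the sum is
symmetric in the two solutions. Exchanging them in (\ref{eq:green}) proves
(iii). \qed

\section{Fully connected layers}\label{sec:mlp}

This section proves Claim \ref{cl:mlp}. Treat each affine map, each
nonlinearity and the loss as separate layers. The state size is $nw$, and a
layer product costs $O(nw^2)$. A nonlinearity has no parameters, and its matrix
$A$ is diagonal and invertible. The loss has no parameters either, and we may
replace its matrix $A$ by $I$ without changing $\Hc$. It remains to show that
the affine layers are reversible. Assume $\epsilon\ne0$.

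\subsection{Reducing to a Stein equation}

Let the layer be $Z\mapsto WZ+c\mathbf1^\top$, and let $G\in\R^{w\times n}$ be
its vector $b_\ell$ arranged as a matrix. For a change $Y$ in $Z$ and a change
$(V,e)$ in $(W,c)$, we have
\[
 A(Y)=WY,\quad B(V,e)=VZ+e\mathbf1^\top,\quad S(Y)=(GY^\top,0),\quad
 R=\epsilon I .
\]
So the operator (\ref{eq:Atilde}) and its transpose are
\[
 \tilde A(Y)=WY-\epsilon^{-1}GY^\top Z,\qquad
 \tilde A^\top(Y)=W^\top Y-\epsilon^{-1}ZY^\top G .
\]
After multiplying by $W^{-1}$, a system with $\tilde A$ reads
$Y-UY^\top Z=C$, where $U=\epsilon^{-1}W^{-1}G$. Let $r=\min(n,w)$, and define
$r\times r$ matrices $X$, $N$ and $F$ as follows:
\[
\begin{array}{lllll}
 n\le w:& X=Y^\top Z,& N=U^\top Z,& F=C^\top Z,& \text{so that }Y=C+UX;\\
 n>w:& X=YU^\top,& N=ZU^\top,& F=CU^\top,& \text{so that }Y=C+X^\top Z.
\end{array}
\]
In both cases $X=F+X^\top N$. Substituting the transpose of this equation into
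itself, as in \cite{zhou}, gives the Stein equation
\begin{equation}\label{eq:stein}
 X-N^\top XN=F+F^\top N .
\end{equation}
The matrix $\epsilon N$ does not depend on $\epsilon$. If its eigenvalues are
$\nu_1,\dots,\nu_r$, then the operator on the left of (\ref{eq:stein}) has
eigenvalues $1-\nu_i\nu_j/\epsilon^2$. It is invertible for all but at most
$r(r+1)$ nonzero values of $\epsilon$.

When it is invertible, $C=0$ forces $X=0$ and hence $Y=0$. So $\tilde A$ is
invertible, and $Y$ is recovered from the unique solution of (\ref{eq:stein}).
The operator $\tilde A^\top$ has the same form, with $(W^\top,Z,G)$ in place of
$(W,G,Z)$, and is treated in the same way.

\subsection{Solving it many times}

Compute a rational canonical form
$N^\top=\Psi\diag(C_1,C_2,\dots)\Psi^{-1}$. Here $C_i$ is the matrix of
multiplication by $\xi$ modulo a monic polynomial $\phi_i(\xi)$ of degree
$d_i$. Elementary similarity transformations find this form and $\Psi$
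deterministically in $O(r^4)$ operations on $O(r^2)$ stored numbers
\cite{ozello}.

With $X=\Psi X'\Psi^\top$, Equation (\ref{eq:stein}) splits into independent
equations $X'_{ij}-C_iX'_{ij}C_j^\top=F'_{ij}$. Identify $d_i\times d_j$
matrices with elements of the ring
$\R[\xi,\zeta]/(\phi_i(\xi),\phi_j(\zeta))$. The operator on the left is then
multiplication by $1-\xi\zeta$. Precompute the inverse of this element by
conjugate gradients on the normal equations. This takes $O((d_id_j)^2)$
operations for one pair $(i,j)$, and $O(r^4)$ for all of them. After that, each
equation is solved by one multiplication in its ring. With fast polynomial
arithmetic, these multiplications cost $O(r^2\log^2 2r)=O(r^\omega)$ in total.

\subsection{Counting operations}

For each layer, the precomputation of $W^{-1}$, $U$, $N$, $\Psi^{\pm1}$ and the
ring inverses takes $O(w^3+nw^2+r^4)$ operations and $O(w^2+nw)$ storage. A
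solve then takes $O(1)$ matrix products, each of cost $O(nw^2)$, and the ring
multiplications. The chain is therefore reversible with $t=O(nw^2)$, or with
$t=O(w^\omega)$ when $n=w$. Claim \ref{cl:shoot} with $d=nw$ gives
$O(Ln^2w^3)$ and $O(Lw^{2+\omega})$ respectively. These bounds dominate the
precomputation. \qed

\section{Tools for the exact algorithm}\label{sec:tools}

\subsection{Many right-hand sides}

This section proves Observation \ref{ob:krylov}. Let $q=N/s$, and let
$V\in\R^{N\times s}$ be a stack of $q$ copies of $I_s$. Put
\[
 D=\diag(\delta_1I_s,\dots,\delta_qI_s),\qquad \bar C=DCD,\qquad
 \Phi=\begin{bmatrix}V&\bar CV&\cdots&\bar C^{q-1}V\end{bmatrix}.
\]
We use two results from \cite{eberly}.
\begin{enumerate}
\item (Theorem 2.1.) If the leading minors of $C$ of orders $s,2s,\dots,qs$ are
 nonzero, then $\det\Phi$ is a nonzero polynomial in
 $\delta_1,\dots,\delta_q$.
\item (Equation (A.4) and Proposition A.1.) The inverse of a nonsingular block
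 Hankel matrix with $q\times q$ blocks of order $s$ can be written as
 $X_1X_2-X_3X_4$, where each $X_i$ is block Hankel or block Toeplitz. The $X_i$
 can be computed in $\Ot(qs^\omega)$ operations.
\end{enumerate}
The second computation is the divide-and-conquer algorithm of \cite{giorgi}. At
each of its $O(\log 2q)$ levels it holds $O(1)$ polynomial matrices of order
$O(s)$ and degree $O(q)$, so its storage is $\Ot(qs^2)$. Applying the inverse to
$s$ columns takes four products of such polynomial matrices, which fit in the
same time and storage.

The first result applies because $C$ is positive definite. The polynomial
$\det\Phi$ has degree at most $sq(q-1)<N^2$. Draw the $\delta_i$ independently
and uniformly from $\{1,\dots,2N^2\}$. By the Schwartz--Zippel lemma, $\Phi$ is
invertible with probability at least $1/2$. In that case
$\Gamma=\Phi^\top\bar C\Phi$ is a nonsingular block Hankel matrix with blocks
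$V^\top\bar C^{i+j+1}V$, for $0\le i,j<q$, and
\[
 C^{-1}F=D\,\Phi\,\Gamma^{-1}\Phi^\top DF .
\]
We obtain $\Gamma$ and $\Phi^\top DF$ by repeatedly multiplying $V$ and $DF$ by
$\bar C$ and applying $V^\top$. We apply $\Phi$ by Horner's rule. These steps
multiply an $N\times s$ array by $\bar C$ a total of $O(q)$ times, so they take
$O(N\phi)$ operations and $O(Ns)$ storage. The step with $\Gamma^{-1}$ takes
$\Ot(qs^\omega)=\Ot(Ns^{\omega-1})$ operations.

Abandon a trial if it divides by zero or exceeds these bounds. Otherwise check
its result by multiplying by $C$. Repeat until a check succeeds. The expected
number of trials is at most two. \qed

\subsection{Elimination with little storage}

This section proves Observation \ref{ob:bisect}. Block elimination from either
end needs only its current pivot and its current right-hand side. Every pivot
is positive definite, so a step costs $O(c+d^\omega)$. Eliminate from both ends
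toward the middle block, and solve for the unknown there. Move its contribution
to the right-hand sides of its two neighbors, discard all matrices, and recurse
on the two halves. This takes $O(h(c+d^\omega)\log2h)$ operations and
$O(hd+d^2)$ storage, which is enough when $h\le d$.

When $h>d$, first eliminate once from left to right, and save the pivot and the
right-hand side at blocks $1,d+1,2d+1,\dots$. These occupy $O(hd)$ storage.
Then treat the groups of at most $d$ blocks that start at these positions, from
right to left. Once the unknowns to the right of a group are known, its own
unknowns satisfy a positive definite block tridiagonal system whose first
diagonal block is the saved pivot. Solve that system by bisection. The total is
$O(h(c+d^\omega)\log2d)$ operations. \qed

\section{The lower bound}\label{sec:lower}

This section proves Claim \ref{cl:lower}. We hide an independent random matrix
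in each of at least $L/2$ layers. Rotationally invariant matrices are the usual
tool for such bounds on a single system \cite{braverman,derezinski}.

\subsection{The nets}

Let $G_\ell=\sigma(X_\ell+X_\ell^\top)$, where the $X_\ell$ are independent
$d\times d$ matrices with independent standard Gaussian entries. Choose
$\sigma>0$ so small that $\sum_\ell\|G_\ell\|\le1/2$ with probability at least
$0.99$. Fix a unit vector $e\in\R^d$. We use two families of nets, both
evaluated where the input and all parameters are zero. Coordinates that we do
not mention pass through a layer unchanged.

In the first family, $d=p$, and layer $\ell$ adds
$\frac12x_\ell^\top G_\ell x_\ell$ to the first activation. Then
$H=\diag(G_1,\dots,G_L)$, and we take $g=(e,\dots,e)$.

In the second family, $d=\min(a-1,\lfloor L/2\rfloor p)$. The first
$\lfloor L/2\rfloor$ layers add the first $d$ of their parameters to the
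activations numbered $2,\dots,d+1$, one parameter to each. Call these
activations $\xi$. Every later layer adds $\frac12\xi^\top G_\ell\xi$ to the
first activation. Then $H$ is $\sum_\ell G_\ell$ padded with zeros, and we take
$g=(e,0)$.

Use the first family if $p\ge a$ or $L=1$, and the second otherwise. Then
$d\ge\min(m,Lp)/3\ge4$. The first derivatives do not depend on the $G_\ell$, so
a layer product reveals at most one product with one $G_\ell$.

\subsection{A layer with few queries}

Suppose the algorithm always makes at most $Ld/100$ layer products. Then some
$G_\ell$ receives at most $d/50$ queries in expectation, and so at most $d/5$
queries with probability at least $0.9$. Fix this $\ell$. In both families, a
$d$-dimensional block $\hat v$ of the output approximates the solution of
$Fv=e$, where $F-G_\ell$ is independent of $G_\ell$. If
$\sum_j\|G_j\|\le1/2$, then $\|F\|\le3/2$ and the true solution has norm at most
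$2\sqrt L$. A successful run then has
\begin{equation}\label{eq:resid}
 \|F\hat v-e\|\le3\delta\sqrt L .
\end{equation}

Condition on the algorithm's coins and on the other matrices. Stop the
algorithm if it tries to query $G_\ell$ more than $d/5$ times, and otherwise
count $\hat v$ as one more query. Orthonormalize the queries, and add further
ones if necessary, to obtain exactly $q=\lfloor d/5\rfloor+1$ adaptive
orthonormal queries $w_1,\dots,w_q$. Note that $2q<d$.

Given the first $j-1$ answers, the compression of $G_\ell$ to the orthogonal
complement of $w_1,\dots,w_{j-1}$ is a Gaussian matrix of the same kind. This
follows by induction: in an orthonormal basis that begins with the current
query, the entries on and above the diagonal are independent, and the answer
reveals only the first column.

Before the $j$th answer, choose a unit vector $o_j$ orthogonal to the $2j$
vectors
\[
 e,\quad Fw_1,\dots,Fw_{j-1},\quad w_1,\dots,w_j .
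\]
Conditionally on the past, $o_j^\top Fw_j$ is Gaussian with variance
$2\sigma^2$. With $\tau=\sigma/(10q)$, it lies in $(-\tau,\tau)$ with
probability at most $\tau/\sigma$. So with probability at least $0.9$ we have
$|o_j^\top Fw_j|\ge\tau$ for every $j$. In that event, the parallelepiped
spanned by $e,Fw_1,\dots,Fw_q$ has volume at least $\tau^q$.

With probability at least $0.79$, this event occurs, the algorithm is not
stopped, and $\sum_j\|G_j\|\le1/2$. The volume is then at most $(3/2)^q$ times
the distance from $e$ to the span of the $Fw_j$, and this span contains
$F\hat v$. Hence $\|F\hat v-e\|\ge(2\tau/3)^q$. For
$\delta<(2\tau/3)^q/(3\sqrt L)$ this violates (\ref{eq:resid}). So with
probability at least $0.79$ the net has $\|H\|\le1/2$ and the algorithm fails,
although this probability was assumed to be at most $1/3$. The algorithm must
therefore make more than $Ld/100\ge L\min(m,Lp)/300$ layer products. \qed

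\end{document}
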